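\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Gaussian mixture equivalence under $2+\eps$ moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that high-dimensional empirical risk minimization is equivalent to a Gaussian mixture problem for every feature distribution whose marginals satisfy an $L_p$--$L_2$ moment equivalence for some $p>2$. We assume no independence, concentration, cluster structure or central limit theorem. The loss is any bounded Lipschitz function of finitely many linear predictors, and the constraints and penalty are arbitrary. The equivalent model keeps the true features only along a part of the weights that takes an arbitrarily small number of bits per sample to describe. Elsewhere it uses a Gaussian mixture whose number of components does not depend on the dimension. The result rests on a central limit theorem that holds in all directions at once, under a Lindeberg condition on the inner product of two samples. We show that the exponent in this condition is sharp. As applications, we obtain Gaussian mixture equivalents for Bayesian learning and for non-convex kernel methods in any dimension.
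\end{abstract}

\section{Introduction}

Most exact analyses of high-dimensional learning start by replacing the features with Gaussian vectors. This step is known as \emph{Gaussian equivalence} (Goldt et al., 2022; Hu and Lu, 2023; Montanari and Saeed, 2022). Let $z_i=(x_i,y_i)$, $i\le n$, be independent copies of $z=(x,y)\sim\nu$, with features $x\in\R^d$ and labels $y\in\R^{k'}$. A model is a matrix $W$ in the set $\B$ of $d\times k$ matrices whose columns have Euclidean norm at most one. Given a loss $\ell:\R^k\times\R^{k'}\to[0,1]$, its empirical and population risks are
\[
\hat L(W):=\frac1n\sum_{i=1}^n\ell(W^\top x_i,y_i),\qquad L(W):=\E\,\ell(W^\top x,y).
\]
The learner minimizes $\hat L+U$ over a set $\W\subseteq\B$, where $U$ is a penalty. This covers generalized linear models, projection pursuit, and networks with $k$ units in the first layer. We think of $k$ as fixed and of $d$ as comparable to $n$. In that regime $\hat L$ does not converge uniformly to $L$.

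The general equivalence theorem for non-convex problems is due to Montanari and Saeed (2022). They take sub-Gaussian features and assume \emph{pointwise normality}: for a Gaussian vector $g$ and every bounded Lipschitz $f$,
\begin{equation}\label{eq:pointwise}
\sup_{w\in\mathcal S}\big|\E f(\ip wx)-\E f(\ip wg)\big|\longrightarrow0,
\end{equation}
where $\mathcal S$ is a symmetric convex set containing the admissible weights. Under regularity conditions on the labels, loss and penalty, they show that $x$ and $g$ then give the same minimal training error asymptotically. Condition \eqref{eq:pointwise} has to be proved separately for each feature map, and it is often false.

\subsection*{Gaussian equivalence for dependent features}

There are two known obstructions. The first is that the covariance may depend on a hidden variable. A random scale already changes the behavior of interpolating predictors (Shamir, 2022; Zhou et al., 2023). The usual remedy is a Gaussian \emph{mixture}. Seddik et al.\ (2020) justify it for Gram matrices when each class satisfies concentration of measure. Dandi et al.\ (2023) justify it for empirical risk minimization when the data come in finitely many clusters and \eqref{eq:pointwise} holds within each of them. In both works the cluster structure is a hypothesis, and Mai and Liao (2025) give natural models in which the class-conditional Gaussian description fails.

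The second obstruction is that the learner may select a direction in which the data are not Gaussian. Typical projections are close to Gaussian scale mixtures (Sudakov, 1978; Diaconis and Freedman, 1984), but a minimizer is not a typical direction. For random features in the quadratic scaling, Wen et al.\ (2025) repair the equivalence by keeping a low-dimensional non-Gaussian component. They expect this \emph{conditional} Gaussian equivalence to extend to more general models and scalings. For convex problems, Yaakoubi et al.\ (2026) describe the score as one non-Gaussian projection plus Gaussian noise, starting from a conjectural comparison principle; see also Zhang et al.\ (2026). In general the exceptional directions do not lie in a small subspace. If $x$ is uniform on $\{-1,1\}^d$, every coordinate direction is exceptional.

This leaves a basic question open. Are these the only two obstructions, so that a conditional Gaussian equivalent exists for a feature distribution about which only a moment bound is known?

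\subsection*{Overview and Contributions}

We answer this question affirmatively. The main result is Theorem~\ref{thm:erm}, which reduces the learning problem to one with a finite Gaussian mixture and a codebook of at most $e^{\eps n}$ exceptional weight matrices. The proof constructs both from the distribution. The theorem follows from Theorem~\ref{thm:clt}, a central limit theorem that excludes no direction. Section~\ref{sec:prelim} introduces the two lemmas behind these results, and Section~\ref{sec:main} states them.

In Section~\ref{sec:relation} we verify the hypothesis under $2+\eps$ moments and for polynomial features, and we show that it is sharp. Roughly, if inner products are of size $n^{1/2+o(1)}$ then $n^{o(1)}$ components suffice. If they are of size $n^{1/2+\alpha}$ for some $\alpha>0$, no polynomial bound on the number of components holds. Section~\ref{sec:applications} treats Bayesian learning, where the codebook disappears, and kernel methods, where the dimension is unrestricted.

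The longer proofs are in Appendices~\ref{app:proofs} and~\ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $K\ge1$ is an integer, $x'$ is an independent copy of $x$, and $\Sigma:=\E xx^\top$. The features need not be centered. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The distance $d_{BL}(X,Y)$ is the supremum of $|\E f(X)-\E f(Y)|$ over $1$-Lipschitz functions with $|f|\le1$.

\begin{definition}\label{def:normalized}
The law $\nu$ is \emph{$K$-normalized}, at sample size $n$, if
\[
\Sigma\preceq I,\qquad \E\|x\|^2\le Kn,\qquad k'\le K,\qquad \E\|y\|\le K.
\]
Its \emph{Lindeberg function} is
\[
T(R):=\frac1n\,\E\Big[\ip x{x'}^2\,\one\{\ip x{x'}^2>Rn\}\Big].
\]
\end{definition}

When $d\le Kn$, whitening achieves the first two conditions. Since $\E\ip x{x'}^2=\tr\Sigma^2\le Kn$, we always have $T(R)\le K$. Our only structural hypothesis will be that $T(R)$ is small for a moderate value of $R$.

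A \emph{partition} with $m$ cells is a measurable map $a:\R^d\to\{1,\dots,m\}$. We also write $a$ for the random variable $a(x)$, we discard cells of probability zero, and we set
\[
C_j:=\E[xx^\top\mid a=j].
\]

\begin{definition}
A partition is \emph{$\zeta$-regular} if $\|\E[f(z)xx^\top]\|_F^2\le\zeta n$ for every real function $f$ with $|f|\le1$ and $\E[f(z)\mid a]=0$.
\end{definition}

Regularity says that quadratic forms of $x$ are nearly constant within cells. It is a conditional version of a standard assumption in random matrix theory (Bai and Zhou, 2008). The first lemma shows that we do not have to assume it.

\begin{lemma}\label{lem:regular}
Let $\nu$ be $K$-normalized, $R\ge2$, $\zeta>0$ and $T(R)\le\zeta$. Then there is a $2\zeta$-regular partition with at most $4^{2K(K\log R+1)/\zeta^2}$ cells.
\end{lemma}

This is the weak regularity lemma of Frieze and Kannan (1999), applied to the kernel $\ip x{x'}^2/n$. Measuring progress by entropy, as in Tao (2006), makes the number of cells polynomial in $R$.

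Next we measure how far $x$ is from being Gaussian within cells. For a complex function $\chi(z)$, weights $b\in[0,1]^m$ and a frequency $v\in\R^d$, define the \emph{Stein defect}
\begin{equation}\label{eq:defect}
r_\chi(b,v):=\E\Big[b_a\,\chi(z)\,e^{\ii\ip vx}\,(x-\ii C_av)\Big]\in\mathbb C^d.
\end{equation}
If $\chi=1$ and $x$ is centered Gaussian given $a$, integration by parts shows that the defect is zero. In general it is not small. Our main technical lemma says that it takes few essentially different values, although $v$ ranges over a high-dimensional ball.

\begin{lemma}\label{lem:entropy}
For all $K,M,S\ge1$ and $\eta,\gamma\in(0,1)$ there are $\zeta,c>0$ with the following property. Let $\nu$ be $K$-normalized with $T(R)\le\zeta$, let $a$ be a $2\zeta$-regular partition with $m$ cells, and suppose $\max\{m,R\}\le cn$. If $|\chi(z)|\le\one\{\|x\|^2\le Mn\}$, then the set
\[
\mathcal R(\chi):=\big\{r_\chi(b,v):b\in[0,1]^m,\ \|v\|\le S\big\}
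\]
lies in the ball of radius $1+S$ and contains an $\eta$-net of size at most $e^{\gamma n}$.
\end{lemma}

The proof recovers $r_\chi(b,v)$ from a very noisy Gaussian observation of $v$. Such an observation carries little information, so it can lead to only a few outcomes. The counting step is the Gaussian change of measure used for the dual Sudakov inequality (Ledoux and Talagrand, 1991) and in PAC-Bayesian analysis (Catoni and Giulini, 2017).

\section{Gaussian mixture equivalence}\label{sec:main}

The equivalent model has one ingredient for each of the two obstructions.

\begin{definition}
A \emph{surrogate} consists of a partition $a$ and a map $\pi:\B\to\R^{d\times k}$ with finite range. The cells of $a$ are its \emph{components} and the values of $\pi$ are its \emph{codewords}. Given $z$, draw $g\sim N(0,C_a)$. The true and surrogate scores of a model $W$ are
\[
u(W):=W^\top x,\qquad \tilde u(W):=\pi(W)^\top x+(W-\pi(W))^\top g.
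\]
For independent copies $(z_i,g_i)$ of $(z,g)$, the surrogate risk is $\tilde L(W):=\frac1n\sum_i\ell(\tilde u_i(W),y_i)$.
\end{definition}

Rounding $W$ to a fine net gives an accurate but useless surrogate, with exponentially many codewords in $d$. The content of the following theorems is that the exponential rate can be made as small as we like.

\begin{theorem}[Central limit theorem in all directions]\label{thm:clt}
For every $K$ and $\eps\in(0,1)$ there are $\zeta>0$ and $A<\infty$ with the following property. Let $\nu$ be $K$-normalized, let $k\le K$, and suppose that
\begin{equation}\label{eq:condition}
T(R)\le\zeta\quad\text{and}\quad n\ge R^A\qquad\text{for some }R\ge2.
\end{equation}
Then there is a surrogate with at most $R^A$ components and at most $e^{\eps n}$ codewords such that:
\begin{enumerate}
\item[(i)] If $q\le K$ and $W_1,\dots,W_q\in\B$ have the same codeword, then
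\[
d_{BL}\Big(\big(y,u(W_1),\dots,u(W_q)\big),\ \big(y,\tilde u(W_1),\dots,\tilde u(W_q)\big)\Big)\le\eps.
\]
\item[(ii)] $\Pp(\pi(W)\ne0)\le\eps$ for every random $W\in\B$ whose columns $w$ satisfy
\begin{equation}\label{eq:prior}
\Pp(\ip wr>t)\le Ke^{-nt^2/K}\qquad\text{for all unit vectors $r$ and all }t>0.
\end{equation}
\end{enumerate}
\end{theorem}

The dimension $d$ does not appear in Theorem~\ref{thm:clt}. It enters our main result only through the size of a net of $\B$.

\begin{theorem}[Gaussian mixture equivalence]\label{thm:erm}
For every $K$ and $\eps\in(0,1)$ there are $\zeta>0$ and $A<\infty$ with the following property. Let $\nu$ be $K$-normalized, let $k\le K$ and $d\le Kn$, and assume \eqref{eq:condition}. Then there is a surrogate with at most $R^A$ components and at most $e^{\eps n}$ codewords for which the following holds.

Let $\ell$ be any $K$-Lipschitz loss with values in $[0,1]$, let $\W\subseteq\B$ be nonempty, and let $U:\W\to\R$ be bounded below. With probability at least $1-4e^{-\eps^2n/16}$, the three numbers
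\begin{equation}\label{eq:three}
\inf_{\W}\,(\hat L+U),\qquad \inf_{\W}\,(\tilde L+U),\qquad \min_{V\in\pi(\W)}\ \E\inf_{\W\cap\pi^{-1}(V)}(\tilde L+U)
\end{equation}
are within $\eps$ of one another. Moreover, $|L(W)-\E\tilde L(W)|\le\eps$ for every $W\in\B$.
\end{theorem}

One surrogate serves for all losses, constraints and penalties. The third number in \eqref{eq:three} is deterministic, and the codeword in it is chosen \emph{outside} the expectation. So the non-Gaussian part of the data acts only through its population law, and all overfitting takes place in the Gaussian part. For a fixed codeword and fixed $z_1,\dots,z_n$, the design consists of $m$ independent Gaussian blocks with known offsets. Gaussian comparison inequalities apply to each block.

\section{Relation with previous results}\label{sec:relation}

We first compare hypotheses. Condition \eqref{eq:condition} follows from a weak form of the usual moment equivalence.

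\begin{assumption}[$L_p$--$L_2$ equivalence]\label{ass:moment}
There are $p>2$ and $\kappa\ge1$ such that $\E|\ip vx|^p\le\kappa\,(\E\ip vx^2)^{p/2}$ for all $v\in\R^d$.
\end{assumption}

\begin{corollary}\label{cor:moment}
If $\nu$ is $K$-normalized and satisfies Assumption~\ref{ass:moment}, then $T(R)\le\kappa^2K^{p/2}R^{1-p/2}$. Hence there is $n_0=n_0(K,\eps,p,\kappa)$ such that, in Theorems~\ref{thm:clt} and~\ref{thm:erm}, condition \eqref{eq:condition} can be replaced by $n\ge n_0$, and the surrogate has at most $n_0$ components.
\end{corollary}

\begin{proof}
Apply the assumption to $x'$ with $v=x$. Then apply Minkowski's inequality in $L_{p/2}$, in an eigenbasis of $\Sigma$. This gives
\[
\E|\ip x{x'}|^p\le\kappa\,\E(x^\top\Sigma x)^{p/2}\le\kappa^2(\tr\Sigma^2)^{p/2}\le\kappa^2(Kn)^{p/2}.
\]
Finally, $nT(R)\le(Rn)^{1-p/2}\,\E|\ip x{x'}|^p$.
\end{proof}

In contrast with Montanari and Saeed (2022), no central limit theorem is assumed and no direction is removed from the parameter set. In contrast with Dandi et al.\ (2023), the clusters are part of the conclusion.

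Assumption~\ref{ass:moment} is invariant under linear maps. It holds with $p=4$ and $\kappa=9^r$ whenever the features are polynomials of degree at most $r$ in a Gaussian or uniform Boolean input (O'Donnell, 2014, Chapters 9 and 11). So every such feature map with $O(n)$ features has a conditional Gaussian equivalent, whatever its coefficients and input dimension. By \eqref{eq:condition}, the degree may even be a small multiple of $\log n$. Wen et al.\ (2025) consider one family of feature maps, for which their equivalent is explicit. Ours is not.

Because the constraint set is arbitrary, the equivalence also locates minimizers, and with them the test error.

\begin{corollary}
In the setting of Theorem~\ref{thm:erm}, let $\mathcal G\subsetneq\W$, for example the set of models whose population risk lies in a given interval. Suppose that
\[
\inf_{\W\setminus\mathcal G}(\tilde L+U)>\inf_\W(\tilde L+U)+2\eps
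\]
with probability at least $1-\delta$. Then every minimizer of $\hat L+U$ over $\W$ lies in $\mathcal G$, with probability at least $1-\delta-8e^{-\eps^2n/16}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:erm} to $\W$ and to $\W\setminus\mathcal G$.
\end{proof}

We now show that a condition like \eqref{eq:condition} is needed, and that the bound $R^A$ has the right form.

\begin{proposition}\label{prop:lower}
Let $k=1$ and $d=n$. There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(i)] Let $x$ be uniform on $\{\sqrt n\,e_1,\dots,\sqrt n\,e_n\}$ and let $\ell(u)=\cos^2(\pi u/2)$. For every surrogate with fewer than $e^{n/8}$ codewords, and any number of components, some $w\in\B$ has $L(w)=0$ and $\E\tilde L(w)\ge1/36$.
\item[(ii)] Let $n=tNb$ for positive integers $t,N,b$, with $N$ even and $N,b\ge1/c$. There is a law with $\Sigma=I$ and $T(R)\le9t^2N/R$ for all $R$, such that every surrogate with at most $N^{ct}$ components and at most $e^{cn/t}$ codewords violates Theorem~\ref{thm:clt}(i) for $q=2$ and $\eps=c$.
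\end{enumerate}
\end{proposition}

Consider a sequence of $K$-normalized laws indexed by $n$. If $T(n^\alpha)\to0$ for \emph{every} $\alpha>0$, our theorems and a diagonal argument give vanishing error with $n^{o(1)}$ components and $e^{o(n)}$ codewords. No single $\alpha\in(0,1)$ is enough for Theorem~\ref{thm:clt}. Indeed, take $N$ of order $n^{\alpha/2}$ and $t$ a large constant in part (ii). Then $T(n^\alpha)\to0$, but the number of components must exceed any prescribed power of $n$.

With $t=1$ and $N$ a large constant, the law in part (ii) satisfies Assumption~\ref{ass:moment} with $p=4$ and $\kappa=3N$. So a single Gaussian does not suffice under bounded kurtosis, even with a codebook.

\section{Equivalence for other learning problems}\label{sec:applications}

\subsubsection*{Bayesian learning}

Suppose that a teacher $W$ is drawn from a prior, independently of the features. Labels $y_i\in\{1,\dots,K\}$ are then drawn independently from a channel $p(\cdot\mid W^\top x_i)$. The central quantity is the mutual information
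\[
I_n(x):=I(W;y_1,\dots,y_n\mid x_1,\dots,x_n),
\]
which Barbier et al.\ (2019) compute for $k=1$ and features with independent coordinates. Condition \eqref{eq:prior} holds, for instance, if $d\ge2n/K$ and the columns of $W$ are uniform on the sphere or on $\{\pm d^{-1/2}\}^d$. Such a teacher avoids the exceptional directions, and the equivalent model is a plain Gaussian mixture.

\begin{corollary}\label{cor:bayes}
For every $K$ and $\eps\in(0,1)$ there are $\zeta>0$ and $A<\infty$ with the following property. Let $k\le K$, and let the law of $(x,0)$ be $K$-normalized and satisfy \eqref{eq:condition}. Then there is a mixture $g$ of at most $R^A$ centered Gaussians such that
\[
|I_n(x)-I_n(g)|\le\eps n
\]
for every prior satisfying \eqref{eq:prior} and every channel whose probabilities are $K$-Lipschitz.
\end{corollary}

\begin{proof}
Replace the $x_i$ by $g_i$ one at a time. Let $\rho$ be the posterior given all samples but the $i$th, and let $H$ denote entropy. By the chain rule, the only term of the mutual information that changes is the expectation of
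\[
H\big(\E_\rho\,p(\cdot\mid W^\top x_i)\big)-\E_\rho H\big(p(\cdot\mid W^\top x_i)\big).
\]
Approximate $H$ on the simplex within $\eps/8$ by a polynomial of degree $q$. The display is then within $\eps/4$ of $\E_{\rho^{\otimes q}}F(W_1^\top x_i,\dots,W_q^\top x_i)$, where $F$ is bounded by $C$ and $C$-Lipschitz. Here $q$ and $C$ depend only on $K$ and $\eps$. The same holds for $g_i$.

Take $g$ from Theorem~\ref{thm:clt} with parameters $\max\{K,q\}$ and $\eps'$. Each posterior draw $W_j$ has the prior as its marginal law. So all $q$ draws have codeword $0$, except with probability $q\eps'$, and in that case $\tilde u(W_j)=W_j^\top g$. The draws are independent of the $i$th feature vector. Each replacement therefore costs at most $\eps/2+C(1+2q)\eps'$, which is at most $\eps$ for small $\eps'$.
\end{proof}

\subsubsection*{Kernel methods}

With a ridge penalty, the restriction $d\le Kn$ can be removed. Fix $\delta>0$ and write $x=(x^\flat,x^\sharp)$, where $x^\flat$ collects the eigendirections of $\Sigma$ with eigenvalue above $\delta$. For Gaussian data, directions of small variance are known to act through a Moreau envelope of the loss (Zhou et al., 2022). Accordingly, set
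\[
D:=\|x^\sharp\|^2/n,\qquad \ell_D(u,y):=\inf_{s\in\R^k}\big\{\ell(u+Ds,y)+D\|s\|^2\big\}.
\]
Any fixed ridge parameter can be absorbed into the loss, so we take it equal to one.

\begin{corollary}\label{cor:kernel}
Let $\nu$ be $K$-normalized and satisfy Assumption~\ref{ass:moment}, with $d$ arbitrary. Let $k\le K$, $\eps\in(0,1)$ and $\delta=\eps^2/(6400K^7)$. There is $n_0=n_0(K,\eps,p,\kappa)$ such that, if $n\ge n_0$, the features $x^\flat$ with labels $(y,D)$ have a surrogate with at most $n_0$ components and at most $e^{\eps n}$ codewords satisfying
\[
\E\,\bigg|\inf_{W\in\R^{d\times k}}\Big\{\hat L(W)+\|W\|_F^2\Big\}-\inf_{V}\Big\{\frac1n\sum_{i=1}^n\ell_{D_i}(\tilde u_i(V),y_i)+\|V\|_F^2\Big\}\bigg|\le\eps
\]
for every $K$-Lipschitz loss with values in $[0,1]$. Here $V$ ranges over the weight matrices for $x^\flat$ with columns of norm at most one.
\end{corollary}

\section{Conclusion}

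Under a Lindeberg condition on inner products, hidden covariance structure and exceptional directions are the only obstructions to Gaussian equivalence. A finite partition of the features accounts for the first, and a small codebook of weights accounts for the second. The condition holds under $2+\eps$ moments, and its exponent cannot be improved.

\subsection*{Limitations and future work}

Our constants come from approximation and compactness arguments. They are large, and we give no useful rate of convergence. The surrogate is built from the population law, and we do not show how to find it efficiently from samples. The theorems reduce a problem to a Gaussian one without solving the latter, which remains difficult for non-convex losses. They concern bounded Lipschitz losses, a bounded number of indices, and global minima rather than the trajectories of algorithms.

The law in Proposition~\ref{prop:lower}(ii) is itself a Gaussian mixture, with very many components. We do not know whether $T(R)\to0$ for some $R=o(n)$ is enough for an equivalent model in which every sample has its own covariance.

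\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statistica Sinica}, 2008.
\item J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.
\item O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.
\item S. Chatterjee. A generalization of the Lindeberg principle. \emph{Annals of Probability}, 2006.
\item S. Chatterjee and A. Dembo. Nonlinear large deviations. \emph{Advances in Mathematics}, 2016.
\item Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro and L. Zdeborov\'a. Universality laws for Gaussian mixtures in generalized linear models. \emph{NeurIPS}, 2023.
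\item P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. \emph{Annals of Statistics}, 1984.
\item A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
\item S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. M\'ezard and L. Zdeborov\'a. The Gaussian equivalence of generative models for learning with shallow neural networks. \emph{MSML}, 2022.
\item H. Hu and Y. M. Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Transactions on Information Theory}, 2023.
\item M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\item X. Mai and Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. \emph{ICLR}, 2025.
\item A. Montanari and B. Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022.
\item R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
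\item M. E. A. Seddik, C. Louart, M. Tamaazousti and R. Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. \emph{ICML}, 2020.
\item O. Shamir. The implicit bias of benign overfitting. \emph{COLT}, 2022.
\item V. N. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Doklady Akademii Nauk SSSR}, 1978.
\item T. Tao. Szemer\'edi's regularity lemma revisited. \emph{Contributions to Discrete Mathematics}, 2006.
\item L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\item G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it: Non-universal behavior of random features with quadratic scaling. arXiv:2512.03325, 2025.
\item C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.
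\item T. Zhang, C. Louart, M. Tiomoko and Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.
\item L. Zhou, Z. Dai, F. Koehler and N. Srebro. Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188, 2023.
\item L. Zhou, F. Koehler, P. Sur, D. J. Sutherland and N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. \emph{NeurIPS}, 2022.
\end{list}

\appendix

\section{Proofs}\label{app:proofs}

We begin with some elementary facts. Since $\E C_a=\Sigma\preceq I$, the Cauchy--Schwarz inequality gives, for every complex function $B(z)$ with $|B|\le1$,
\begin{equation}\label{eq:cs}
\|\E[Bx]\|\le1,\qquad\|\E[BC_a]v\|\le\|v\|.
\end{equation}
For every bounded complex function $f$,
\begin{equation}\label{eq:frob}
\|\E[f(z)xx^\top]\|_F^2=\E\big[f(z)\overline{f(z')}\ip x{x'}^2\big]\le Kn\sup|f|^2.
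\end{equation}
Symmetrization and contraction (Ledoux and Talagrand, 1991) give, for a bounded set $\mathcal V$ and independent random signs $\sigma_i$,
\begin{equation}\label{eq:contraction}
\E\sup_{v\in\mathcal V}\sum_i|\ip v{x_i}|\le\sup_{v\in\mathcal V}\sum_i\E|\ip v{x_i}|+2\,\E\sup_{v\in\mathcal V}\Big\langle v,\sum_i\sigma_ix_i\Big\rangle.
\end{equation}
For the unit ball this yields
\begin{equation}\label{eq:ball}
\E\sup_{\|v\|\le1}\frac1n\sum_{i=1}^n|\ip v{x_i}|\le1+2\sqrt K.
\end{equation}
The same bound holds for the $g_i$, because $\E gg^\top=\Sigma$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:regular}}]
Let $h(x,x'):=\frac1n\ip x{x'}^2\,\one\{\ip x{x'}^2\le Rn\}$, so that $0\le h\le R$ and $\E h\le K$. For a partition $a$, put $h_a:=\E[h\mid a(x),a(x')]$ and $\mathcal E(a):=\E[h_a\log h_a]$. Then $-1\le\mathcal E(a)\le K\log R$.

Start from the trivial partition. Suppose that the current partition $a$ admits functions $f_1,f_2$ with values in $[-1,1]$ such that
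\begin{equation}\label{eq:cut}
\E\big[f_1(x)f_2(x')(h-h_a)\big]>\zeta.
\end{equation}
The left side is linear in each function, so we may assume that both take values in $\{-1,1\}$. Let $a^+$ be the refinement of $a$ by $f_1$ and $f_2$. It has at most four times as many cells. We can replace $h$ by $h_{a^+}$ in \eqref{eq:cut}, so $\E|h_{a^+}-h_a|>\zeta$. Both functions have mean $\E h\le K$, and Pinsker's inequality gives
\[
\mathcal E(a^+)-\mathcal E(a)=\E\Big[h_{a^+}\log\frac{h_{a^+}}{h_a}\Big]\ge\frac{\zeta^2}{2K}.
\]
After at most $2K(K\log R+1)/\zeta^2$ refinements, no pair of functions satisfies \eqref{eq:cut}.

Now let $|f|\le1$ and $\E[f(z)\mid a]=0$, and put $\bar f(x):=\E[f(z)\mid x]$. Then $\E[\bar f(x)\bar f(x')h_a]=0$. By \eqref{eq:frob},
\[
\frac1n\|\E[f(z)xx^\top]\|_F^2\le\E\big[\bar f(x)\bar f(x')(h-h_a)\big]+T(R)\le2\zeta.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:entropy}}]
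The bound on the radius follows from \eqref{eq:cs}. Put $\tau^2:=2S^2/\gamma$, and let $\alpha\le\eta/(2+2S)$ be a small positive number to be fixed below. Choose $\alpha$-nets of $[0,1]$ and of the complex unit disc, of sizes at most $3/\alpha$ and $(3/\alpha)^2$. By \eqref{eq:cs}, rounding the entries of $b$ to the first net moves $r_\chi(b,v)$ by at most $\eta/2$. It is therefore enough to find an $\eta/2$-net of the defects with rounded $b$.

\emph{The decoder.} Fix a rounded $b$ and $\|v\|\le S$. Write $r:=r_\chi(b,v)$ and $B:=b_a\chi(z)e^{\ii\ip vx}$. Let $\mu_j$ be $\E[B\mid a=j]$ rounded to the second net. For $\theta\in\R^d$ define
\[
\hat r(\theta):=\E\Big[b_a\chi(z)\,x\,e^{\ii\ip\theta x+\tau^2\|x\|^2/(2n)}\Big]-\ii\,\E[\mu_axx^\top]\,\theta.
\]
The function $\hat r$ depends on $(b,v)$ only through $(b,\mu)$. So there are at most $(3/\alpha)^{3m}$ decoders.

\emph{Its error.} Let $\xi\sim N(0,I/n)$ and
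\[
F(x):=e^{\ii\tau\ip\xi x+\tau^2\|x\|^2/(2n)}-1-\ii\tau\ip\xi x.
\]
Since $\E[\mu_axx^\top]=\E[\mu_aC_a]$, we have the identity
\begin{equation}\label{eq:decomposition}
\hat r(v+\tau\xi)-r=\E_z[BF(x)x]+\ii\tau\,\E[(B-\mu_a)xx^\top]\,\xi+\ii\,\E[(B-\mu_a)C_a]\,v.
\end{equation}
We bound the three terms in turn.

Put $s:=\tau^2\ip x{x'}/n$. The exponential in $F(x)$ has mean one. Its product with the conjugate exponential at $x'$ has mean $e^s$, and its product with $-\ii\tau\ip\xi{x'}$ has mean $s$. Also $\tau^2\,\E\ip\xi x\ip\xi{x'}=s$. Expanding,
\[
\E_\xi\big[F(x)\overline{F(x')}\big]=e^s-1-s.
\]
Where $B(z)B(z')\ne0$ we have $|\ip x{x'}|\le Mn$. Using $|e^s-1-s|\le s^2e^{|s|}$, and splitting according to whether $\ip x{x'}^2\le Rn$, we get
\begin{align*}
\E_\xi\big\|\E_z[BF(x)x]\big\|^2
&=\E\Big[B(z)\overline{B(z')}\,\ip x{x'}\,(e^s-1-s)\Big]\\
&\le\frac{\tau^4e^{\tau^2M}}{n^2}\,\E\Big[|\ip x{x'}|^3\,\one\{|\ip x{x'}|\le Mn\}\Big]\\
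&\le\tau^4e^{\tau^2M}\big(K\sqrt{R/n}+M\zeta\big).
\end{align*}

The second term of \eqref{eq:decomposition} has mean square $\tau^2\|\E[(B-\mu_a)xx^\top]\|_F^2/n$. Write
\[
B-\mu_a=(B-\E[B\mid a])+(\E[B\mid a]-\mu_a).
\]
The real and imaginary parts of the first summand are bounded by $2$ and have zero mean given $a$, so regularity applies to them. The second summand is bounded by $\alpha$, so \eqref{eq:frob} applies. The mean square is thus at most $\tau^2(4\sqrt\zeta+\alpha\sqrt K)^2$.

In the third term we may replace $B$ by $\E[B\mid a]$. Its norm is then at most $\alpha S$, by \eqref{eq:cs}.

Recall that $R/n\le c$. We can choose $\alpha$, $\zeta$ and $c$, depending only on $K,M,S,\eta,\gamma$, so that $\E_\xi\|\hat r(v+\tau\xi)-r\|^2\le\eta^2/64$. By Markov's inequality, the set
\[
\Theta_r:=\{\theta:\|\hat r(\theta)-r\|\le\eta/4\}
\]
has probability at least $3/4$ under $Q_v:=N(v,\tau^2I/n)$.

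\emph{Change of measure.} We have $\E_{Q_0}(dQ_v/dQ_0)^2=e^{n\|v\|^2/\tau^2}\le e^{\gamma n/2}$. By Cauchy--Schwarz,
\[
Q_0(\Theta_r)\ge Q_v(\Theta_r)^2\,e^{-\gamma n/2}\ge\tfrac12e^{-\gamma n/2}.
\]
Defects that share a decoder and are more than $\eta/2$ apart have disjoint sets $\Theta_r$. So a family of such defects has at most $2e^{\gamma n/2}$ members, and a maximal family is an $\eta/2$-net of the defects with that decoder. The union of these nets has size at most $2(3/\alpha)^{3m}e^{\gamma n/2}$. Since $1\le m\le cn$, this is at most $e^{\gamma n}$ once $c$ is small enough.
\end{proof}

Next we remove from $W$ its correlation with the Stein defects. The greedy step is the usual boosting proof of regularity (Trevisan et al., 2009). Covering a set of gradients by a small net also underlies the mean-field approximation of Chatterjee and Dembo (2016).

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:clt}}]
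By repeating matrices we may take $q=K$. There are finitely many choices of $k$ and $k'$, so we may also fix them.

\emph{Choice of constants.} We will construct $\pi$ so that the columns of $W-\pi(W)$ have norm at most one. Both random vectors in (i) then have expected norm at most $4K^2$. The laws on $\R^{k'}\times(\R^k)^q$ with this property form a compact set for $d_{BL}$. The values of the characteristic function at rational points are continuous on this set and separate its elements. Hence there are a finite set $\Omega$ of frequencies and $\eta_0\in(0,1)$, depending only on $K$ and $\eps$, with the following property: two such laws are within $\eps$ whenever their characteristic functions differ by at most $\eta_0$ on $\Omega$. Set
\[
S:=1+\max_{\omega\in\Omega}\|\omega\|_1,\qquad M:=\frac{4K}{\eta_0},\qquad\eta:=\frac{\eta_0}{6S},\qquad J:=\frac{K(1+S)^2}{\eta^2},\qquad\gamma:=\frac\eps{2J}.
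\]
Take $\zeta$ and $c$ from Lemma~\ref{lem:entropy}, and the partition $a$ from Lemma~\ref{lem:regular}. It has $m\le R^{A_1}$ cells, with $A_1=A_1(K,\eps)$. Because $R\ge2$ and $n\ge R^A$, a large enough $A\ge A_1$ ensures that $\max\{m,R\}\le cn$. It also ensures that $n$ exceeds any prescribed function of $K$ and $\eps$.

\emph{The codebook.} For $V\in\R^{d\times k}$ and $\omega=(\omega_0,\omega_1,\dots,\omega_q)\in\Omega$, let
\[
\chi_{V,\omega}(z):=\one\{\|x\|^2\le Mn\}\,\exp\Big(\ii\ip{\omega_0}y+\ii\ip{V(\omega_1+\dots+\omega_q)}x\Big).
\]
Fix an $\eta$-net of each set $\mathcal R(\chi_{V,\omega})$ as in Lemma~\ref{lem:entropy}. Let $\mathcal N(V)$ consist of the real and imaginary parts of the points of these nets, for all $\omega\in\Omega$, taken with both signs. It has at most $4|\Omega|e^{\gamma n}$ elements, each of norm at most $1+S$.

Given $W\in\B$, start from $V=0$. As long as some column $\Delta$ of $W-V$ and some $r\in\mathcal N(V)$ satisfy $\ip\Delta r>\eta$, take the first such pair in a fixed order and add $\eta r/(1+S)^2$ to the corresponding column of $V$. This decreases $\|\Delta\|^2$ by at least $\eta^2/(1+S)^2$. So the procedure stops after at most $J$ steps, and the columns of $W-V$ keep norm at most one. Define $\pi(W)$ to be the final $V$.

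The options at each step depend only on the current $V$. For large $n$, the number of codewords is therefore at most
\[
(1+4K|\Omega|e^{\gamma n})^J\le e^{\eps n}.
\]
By the stopping rule and the net property, every column $\Delta$ of $W-\pi(W)$ satisfies
\begin{equation}\label{eq:orthogonal}
|\Delta^\top r|\le3\eta\qquad\text{for all }\omega\in\Omega\text{ and }r\in\mathcal R(\chi_{\pi(W),\omega}).
\end{equation}

\emph{Part (i).} Let $W_1,\dots,W_q$ have codeword $V$. Fix $\omega\in\Omega$, and put $\chi:=\chi_{V,\omega}$ and $v:=\sum_j(W_j-V)\omega_j$. Then $\|v\|\le S$, and \eqref{eq:orthogonal} gives $|v^\top r|\le3S\eta$ for all $r\in\mathcal R(\chi)$. For $t\in[0,1]$, define
\[
b_j(t):=e^{-(1-t^2)v^\top C_jv/2}\in[0,1],\qquad\varphi(t):=\E\big[b_a(t)\,\chi(z)\,e^{\ii t\ip vx}\big].
\]
Without the indicator in $\chi$, the numbers $\varphi(1)$ and $\varphi(0)$ would be the characteristic functions at $\omega$ of the true and surrogate vectors. By Markov's inequality, the indicator changes each of them by at most $K/M$. Moreover,
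\[
\varphi'(t)=\E\Big[b_a(t)\chi(z)e^{\ii t\ip vx}\big(\ii\ip vx+t\,v^\top C_av\big)\Big]=\ii\,v^\top r_\chi\big(b(t),tv\big).
\]
The two characteristic functions therefore differ at $\omega$ by at most $2K/M+3S\eta=\eta_0$. This proves (i).

\emph{Part (ii).} If $\pi(W)\ne0$, the procedure made a first step, so some column $w$ of $W$ and some $r\in\mathcal N(0)$ satisfy $\ip wr>\eta$. By \eqref{eq:prior} and a union bound, this has probability at most
\[
4K^2|\Omega|e^{\gamma n-n/J}\le4K^2|\Omega|e^{-n/(2J)},
\]
which is at most $\eps$ for large $n$.
\end{proof}

To pass from finitely many scores to a minimum, we use Lindeberg's method (Chatterjee, 2006). The free energy and the polynomial approximation are used as in Montanari and Saeed (2022).

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:erm}}]
Let $\delta\in(0,1)$, to be chosen in terms of $K$ and $\eps$, and put $\beta:=K^2\log(1+4/\delta)/\delta\ge1$. Choose a polynomial $P(t)=\sum_{j=0}^qp_jt^j$, with $q\ge1$, such that $|P(t)-\log t|\le\delta$ on $[e^{-\beta},1]$. Choose $\eps'>0$ with
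\[
K\eps'\le\eps^2/16\qquad\text{and}\qquad qK\eps'\sum_j|p_j|\le\delta.
\]
Take $\zeta$, $A$ and the surrogate from Theorem~\ref{thm:clt} with parameters $\max\{K,q\}$ and $\eps'$. The claim about $L(W)-\E\tilde L(W)$ is part (i) of that theorem for a single matrix.

Fix a codeword $V\in\pi(\W)$ and put $\W_V:=\W\cap\pi^{-1}(V)$. Let $\Phi_V$ and $\tilde\Phi_V$ be the infima of $\hat L+U$ and $\tilde L+U$ over $\W_V$. They are upper semicontinuous in the data, hence measurable. We first compare their expectations.

\emph{Discretization.} Split $\B$ into at most $(1+4/\delta)^{dk}\le e^{\beta\delta n}$ pieces, within which corresponding columns differ by at most $\delta$. From each nonempty intersection of a piece with $\W_V$, pick a point where $U$ is within $\delta$ of its infimum on that intersection. Call the resulting set $\W'$. On $\W_V$ we have $\tilde u(W)-\tilde u(W')=(W-W')^\top g$. So, by \eqref{eq:ball}, restricting either infimum to $\W'$ raises its expectation by at most $\delta+K^2\delta(1+2\sqrt K)$. The minimum of $\hat L+U$ over $\W'$ is in turn within $\delta$ of
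\[
G:=-\frac1{\beta n}\log\sum_{W\in\W'}e^{-\beta n(\hat L(W)+U(W))}.
\]
The same holds for the surrogate and the corresponding quantity $\tilde G$.

\emph{Replacement.} Pass from $G$ to $\tilde G$ by replacing $u_i$ with $\tilde u_i$, one index at a time. At step $i$, let $\rho$ be the Gibbs distribution on $\W'$ formed from the penalty and the other $n-1$ loss terms. It is independent of $(z_i,g_i)$. The expectation changes by $1/(\beta n)$ times
\[
\E\log\E_{W\sim\rho}\,e^{-\beta\ell(u_i(W),y_i)}-\E\log\E_{W\sim\rho}\,e^{-\beta\ell(\tilde u_i(W),y_i)}.
\]
Replacing the logarithms by $P$ costs at most $2\delta$. The $j$th power of an average over $\rho$ is an average over $j$ independent draws $W_1,\dots,W_j$, all of which have codeword $V$. The function $(y,u_1,\dots,u_j)\mapsto\prod_{s\le j}e^{-\beta\ell(u_s,y)}$ is bounded by one and $q\beta K$-Lipschitz. Theorem~\ref{thm:clt}(i), applied conditionally on the draws, bounds the display in absolute value by
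\[
2\delta+q\beta K\eps'\sum_j|p_j|\le3\beta\delta.
\]
Summing over $i$ gives $|\E G-\E\tilde G|\le3\delta$. For $\delta$ small enough, we conclude that $|\E\Phi_V-\E\tilde\Phi_V|\le\eps/2$.

\emph{Union bound.} Changing one pair $(z_i,g_i)$ changes $\Phi_V$ and $\tilde\Phi_V$ by at most $1/n$. By McDiarmid's inequality, each is within $\eps/4$ of its mean, except with probability $2e^{-\eps^2n/8}$. There are at most $e^{\eps^2n/16}$ codewords. So this holds for all of them simultaneously with probability at least $1-4e^{-\eps^2n/16}$. The numbers in \eqref{eq:three} are the minima over $V$ of $\Phi_V$, $\tilde\Phi_V$ and $\E\tilde\Phi_V$, and the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:kernel}}]
We first show that the Gram matrix of the $x_i^\sharp$ is nearly diagonal. Let
\[
\Gamma:=\frac1{n^2}\max_{s,s'\in[-1,1]^n}\sum_{i\ne j}s_is_j'\ip{x_i^\sharp}{x_j^\sharp}.
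\]
The sum over $i\ne j$ is four times the average, over all subsets $I\subseteq\{1,\dots,n\}$, of the sum over $i\in I$ and $j\notin I$. Fix $I$, condition on the samples outside $I$, and apply \eqref{eq:contraction} to $\mathcal V=\{\sum_{j\notin I}s_j'x_j^\sharp:s'\in[-1,1]^n\}$. Let $\Sigma^\sharp\preceq\delta I$ be the second moment matrix of $x^\sharp$. By \eqref{eq:ball}, the first term has expectation at most $n\sqrt\delta\,\E\sup_{\mathcal V}\|v\|\le n^2\sqrt\delta(1+2\sqrt K)$. The second has expectation
\[
2\sum_{j\notin I}\E\Big|\Big\langle x_j^\sharp,\sum_{i\in I}\sigma_ix_i^\sharp\Big\rangle\Big|\le2n\sqrt{n\tr\big((\Sigma^\sharp)^2\big)}\le2n^2\sqrt{K\delta}.
\]
Hence $\E\Gamma\le20\sqrt{K\delta}$.

We claim that, for all $u_1,\dots,u_n\in\R^k$,
\begin{equation}\label{eq:tail}
\bigg|\inf_Q\Big\{\frac1n\sum_i\ell(u_i+Q^\top x_i^\sharp,y_i)+\|Q\|_F^2\Big\}-\frac1n\sum_i\ell_{D_i}(u_i,y_i)\bigg|\le2K^3\Gamma.
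\end{equation}
Since $\ell$ is $K$-Lipschitz, the infimum defining $\ell_D$ is attained with $\|s\|\le K$. For vectors $s_1,\dots,s_n$ of norm at most $K$, put $Q_s:=\frac1n\sum_ix_i^\sharp s_i^\top$. Treating the $k$ coordinates separately,
\[
\Big|\|Q_s\|_F^2-\frac1n\sum_iD_i\|s_i\|^2\Big|\le K^3\Gamma,\qquad\frac1n\sum_i\|Q_s^\top x_i^\sharp-D_is_i\|\le K^2\Gamma.
\]
Taking $Q=Q_s$ with the optimal $s_i$ proves one half of \eqref{eq:tail}.

Conversely, given $Q$, let $t_i:=Q^\top x_i^\sharp$. Let $s_i$ be the projection of $t_i/D_i$ onto the ball of radius $K$, with $s_i=0$ if $D_i=0$. Then $\ip{s_i}{t_i-D_is_i}=K\|t_i-D_is_i\|$, and
\[
\|Q\|_F^2\ge2\tr(Q^\top Q_s)-\|Q_s\|_F^2\ge\frac1n\sum_i\Big(D_i\|s_i\|^2+2K\|t_i-D_is_i\|\Big)-K^3\Gamma.
\]
Together with $\ell(u_i+t_i,y_i)\ge\ell(u_i+D_is_i,y_i)-K\|t_i-D_is_i\|$, this proves the other half.

Now write $W=(V,Q)$ and apply \eqref{eq:tail} with $u_i=V^\top x_i^\flat$. The expected error is at most $40K^3\sqrt{K\delta}=\eps/2$. In the remaining problem, no $V$ with $\|V\|_F>1$ improves on $V=0$, so we may restrict to columns of norm at most one.

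The vector $x^\flat$ has dimension at most $Kn/\delta$ and satisfies Assumption~\ref{ass:moment}, and $\E D\le K$. The loss $(u,y,D)\mapsto\ell_{\max\{D,0\}}(u,y)$ takes values in $[0,1]$ and is $3K^2$-Lipschitz. So Theorem~\ref{thm:erm} and Corollary~\ref{cor:moment} apply, with accuracy $\eps/4$ and a larger value of $K$. The true and surrogate infima always differ by at most one. Their expected difference is therefore at most $\eps/2$ for large $n$.
\end{proof}

\section{Lower bounds}\label{app:lower}

Both parts of Proposition~\ref{prop:lower} use the same two observations. If there are $Z$ codewords, two i.i.d.\ random vectors $w,w'$ share a codeword with probability at least $1/Z$. If they do, then $\tilde u(w)-\tilde u(w')=\ip vg$ for $v:=w-w'$. Given $a$, this is a centered Gaussian with variance $\sigma_a^2:=\E[\ip vx^2\mid a]$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}(i)}]
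Draw $w,w'$ uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, they differ in fewer than $n/4$ coordinates with probability at most $e^{-n/8}$. So some pair with a common codeword has $\|v\|^2\ge1$. Their true scores are $\pm1$, hence $L(w)=L(w')=0$. Also $\sigma_a^2\le4$ and $\E\sigma_a^2=\|v\|^2\ge1$.

For real $u,u'$ we have $\sin^2(\pi(u-u')/2)\le2\ell(u)+2\ell(u')$. The function $t\mapsto(1-e^{-\pi^2t/2})/2$ is concave, and so it is at least $t/9$ on $[0,4]$. Therefore
\[
2\,\E\tilde L(w)+2\,\E\tilde L(w')\ge\E\,\frac{1-e^{-\pi^2\sigma_a^2/2}}2\ge\frac{\E\sigma_a^2}9\ge\frac19.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}(ii)}]
Split the coordinates into $t$ groups, and each group into $N$ blocks of size $b$. In each group $s$, independently choose a uniform block $J_s$. Let $x$ have independent $N(0,N)$ entries in the chosen blocks and zeros elsewhere, and let $y=0$. Then $\Sigma=I$. The inner product of two independent standard Gaussian vectors in $\R^b$ has fourth moment $3b(b+2)\le9b^2$. Hence
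\[
\E\ip x{x'}^4\le t^4\cdot\frac1N\cdot N^4\cdot9b^2=9t^2Nn^2,
\]
which gives $T(R)\le9t^2N/R$.

\emph{A set of blocks that the partition does not detect.} The $J_s$ are independent, so $\sum_sI(a;J_s)\le\log m\le ct\log N$. Fix a group with $I(a;J_s)\le c\log N$ and write $J:=J_s$. Let $J'$ be a conditionally independent copy of $J$ given $a$. By Fano's inequality and data processing,
\[
\Pp(J=J')\le c+\frac{\log2}{\log N}\le\frac1{625}
\]
if $c$ is small enough. Let $\mathcal S$ be a uniformly random set of $N/2$ blocks of this group. Its membership indicators are negatively correlated. So the average over $\mathcal S$ of $\E(\Pp(J\in\mathcal S\mid a)-1/2)^2$ is at most $\Pp(J=J')/4$. We can thus fix $\mathcal S$ with
\begin{equation}\label{eq:blind}
\E\big|\Pp(J\in\mathcal S\mid a)-\tfrac12\big|\le\tfrac1{50}.
\end{equation}

\emph{A pair with a common codeword.} Draw $w,w'$ with independent uniform entries $\pm(Nb)^{-1/2}$ on the blocks of $\mathcal S$ and zeros elsewhere. Call a block of $\mathcal S$ bad if $w$ and $w'$ differ in fewer than $b/4$ of its coordinates. For large $b$, more than $N/100$ blocks are bad with probability at most
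\[
2^{N/2}e^{-Nb/800}\le e^{-n/(1600t)}.
\]
If $c<1/1600$, some pair with a common codeword therefore has at most $N/100$ bad blocks. Fix such a pair.

\emph{The two laws differ.} Given $J$, the variable $\ip vx$ is a centered Gaussian. It vanishes if $J\notin\mathcal S$, so $\E\cos(250\ip vx)\ge1/2$. Its variance is at least one if $J$ is in $\mathcal S$ and is not bad, so
\[
\Pp\big(J\in\mathcal S,\ |\ip vx|\le\tfrac1{50}\big)\le\tfrac1{100}+\tfrac1{100}=\tfrac1{50}.
\]
Together with \eqref{eq:blind}, this gives $\E\big(\tfrac12-\Pp(|\ip vx|>\tfrac1{50}\mid a)\big)_+\le\tfrac1{25}$. By Markov's inequality, $\Pp(|\ip vx|>\tfrac1{50}\mid a)\ge\tfrac14$ except with probability $4/25$. In that case $\sigma_a^2\ge10^{-4}$. Hence
\[
\E\cos(250\ip vg)=\E\,e^{-250^2\sigma_a^2/2}\le\tfrac4{25}+e^{-25/8}<\tfrac14.
\]
The function $(u,u')\mapsto\cos(250(u-u'))$ is bounded by one and $400$-Lipschitz. So the true and surrogate pairs of scores are at distance at least $1/1600>c$.
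\end{proof}

\end{document}
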